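\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{A Throughput Phase Transition in Large Bike Sharing Systems with Logit Choice and Stale App Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the homogeneous bike sharing model of Tao and Pender, riders arrive at rate $\lambda$ per station, and a fraction $p$ of them use an app to select a station showing $x$ bikes with probability proportional to $e^{\theta x}$. We study what happens when each displayed count is refreshed only at the times of a Poisson process of rate $\nu$. Let the number of stations and then the station capacity $K$ tend to infinity, with a fleet that fills a fixed fraction, at most one half, of the docks. We prove that the steady state throughput per station converges to
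\[
\min\Big\{\lambda,\ \max\Big\{\lambda(1-p),\ \lambda(1-p)e^{-\theta}+\frac{\nu}{e^{\theta}-1}\Big\}\Big\}.
\]
Without the app the limit is $\lambda$. Thus, below an explicit refresh rate, the app destroys a positive fraction of all trips. For $p<1$ there is a second threshold, below which almost every app user finds an empty station although almost no station is empty. The proof does not require the mean field dynamics to converge. Above the first threshold, blocking is at least $K^{1-\alpha-o(1)}$ for an explicit $\alpha$, and this exponent is exact at every mean field equilibrium. In contrast, blocking is exponentially small in $K$ at every refresh rate if app users respond to a continuous, strictly increasing function of the availability ratio.
\end{abstract}

\section{Introduction}

A bike sharing system fails its riders when a station has no bike to rent or no dock to return to. Random fluctuations alone cause such failures. Fricker and Gast \cite{FG} showed that in a symmetric city with stations of capacity $K$, the proportion of empty or full stations is at least $2/(K+1)$. They also showed that letting riders choose between two return stations can make this proportion exponentially small at the mean field equilibrium. Smartphone apps are a cheap way to create choice. Tao and Pender \cite{TP} modeled them by letting a fraction $p$ of the riders pick a station holding $x$ bikes with probability proportional to $g(x)$. In their experiments with stationary demand, performance improves with $p$, and the exponential (logit) choice function $g(x)=e^{\theta x}$ has the strongest effect.

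The app in that model always shows the true inventory. A real app shows the most recent report. We ask how fresh the reports must be for the app to help, and what is lost when they are not fresh enough.

It is well known that old information can make customers herd; see Mitzenmacher \cite{Mit} and the open problem of Lipshutz \cite{Lip}. For logit choice, Pender, Rand and Wesson \cite{PRW} and Doldo and Pender \cite{DP} computed the critical delays at which deterministic fluid queues begin to oscillate. Routing rules that avoid herding are designed in \cite{HYY,ZSW}. Our refresh mechanism, and the device of tracking the true and the reported state together, come from van der Boor, Borst and van Leeuwaarden \cite{BBL}. Their dispatcher corrects its estimate after every job that it assigns, which independent riders cannot do. To our knowledge, no earlier work determines the throughput of a closed stochastic network under stale logit choice.

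We determine it for large stations and fleets that fill at most half of the docks. The outcome is a phase transition driven by rare events, which a fluid model cannot see. Here is the mechanism, informally. A station with a low displayed count is ignored by app users, so it accumulates bikes. If its next report comes late, it suddenly shows a high count and attracts an exponentially large crowd. Exponential growth stopped at an exponential time has a power law tail \cite{RH}. When this tail has infinite mean, a positive share of the app users is in crowds too large for any station to serve. These riders are lost, fewer bikes circulate, and stations accumulate bikes more slowly. The throughput falls until the tail is just critical, or until no app user is served. The concentration of demand on a vanishing set of stations resembles condensation in Kingman's model of selection and mutation \cite{Kin}.

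The main obstacle to a proof is that mean field equations with stale information might oscillate, in which case their equilibria would not describe the steady state. Excluding oscillations is hard even with live information \cite[Section 2.3]{FG}. We avoid the issue by proving that all stationary solutions of the mean field equations, constant or not, have the same limiting throughput.

\subsection{Main Contributions of Paper}

All results concern the homogeneous network, with the number of stations tending to infinity before $K$, and with a fleet that fills a fraction $\sigma\in(0,1/2]$ of the docks.
\begin{itemize}
\item For logit choice and Poisson refreshes, we find the limiting steady state throughput at every refresh rate (Theorem \ref{thm:main}). It is nonincreasing in both the adoption rate $p$ and the sensitivity $\theta$.
\item Above the critical refresh rate, we prove a polynomial lower bound on steady state blocking, and we show that its exponent is exact at mean field equilibria (Theorem \ref{thm:poly}).
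\item We show that choice based on the availability ratio gives exponentially small blocking at every refresh rate (Theorem \ref{thm:ratio}). Under logit choice, a periodic refresh schedule does not (Proposition \ref{prop:periodic}).
\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} defines the model and its mean field limit. Section \ref{sec:steady} presents the theorems on throughput and blocking. Section \ref{sec:insights} examines the roles of adoption, the choice function and the refresh schedule. Section \ref{sec:conclusion} lists what remains open. The three main steps in the proof of Theorem \ref{thm:main} are carried out in the Appendix (Section \ref{sec:app}).

\section{Stochastic Model and Mean Field Limit}\label{sec:model}

\subsection{Bike Sharing Model with Stale Information}

There are $N$ stations of capacity $K$ and $M$ bikes. Station $i$ holds $X_i$ bikes, and the app displays the count $S_i$. Given a positive choice function $g$, the \emph{weight} of station $i$ is
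\[
w_i=\frac{g(S_i)}{N^{-1}\sum_j g(S_j)} .
\]
Put $\lambda_0=\lambda(1-p)$ and $\lambda_1=\lambda p$. The network is the Markov chain with the following transitions.
\begin{itemize}
\item Riders arrive at station $i$ at rate $\lambda_0+\lambda_1w_i$. A rider takes a bike if $X_i>0$ and is lost otherwise.
\item Return attempts occur at station $i$ at rate $(M-\sum_jX_j)/N$. The bike is docked if $X_i<K$ and stays in circulation otherwise.
\item At rate $\nu$, station $i$ is \emph{refreshed}: $S_i$ is set to $X_i$.
\end{itemize}
Trips are exponential, and the time unit is the mean trip time. With \emph{live data}, meaning $S_i\equiv X_i$, this is the model of \cite{TP}.

The all-zero state is accessible from every state, so the stationary law is unique. Under this law, the throughput per station and the blocking level are
\[
\Theta^{N,K}=\E[(\lambda_0+\lambda_1w_1)\one\{X_1>0\}],\qquad
B^{N,K}=1-\Theta^{N,K}/\lambda+\PP(X_1=K).
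\]
Thus $B^{N,K}$ is the fraction of riders who are lost plus the proportion of full stations.

\paragraph{Standing assumptions.} The parameters $\lambda,\nu,\theta>0$ and $p\in(0,1]$ are fixed. For each $K$ we have $M/N\to\gamma=\gamma_K$ as $N\to\infty$, and
\begin{equation}\label{eq:fleet}
\gamma_K/K\to\sigma\in(0,1/2]\qquad\text{as }K\to\infty .
\end{equation}
This covers the fleet $\gamma=K/2$ in the stationary experiments of \cite{TP}. It also covers $\gamma=K/2+\lambda$, which is optimal without an app \cite{FG}. We always take $K$ large. The letters $c,C$ denote positive constants that do not depend on $K$.

\subsection{Mean Field Limit of the Empirical Process}

Let $Y^N_t$ be the empirical measure of the pairs $(X_i,S_i)$. For a probability measure $y$ on $\{0,\dots,K\}^2$, write $\av F$ for the mean of $F(X,S)$ under $y$. For an event $A$, write $\av{F;A}=\av{F\one_A}$ and $\av A=\av{\one_A}$. Set $a=\gamma-\av X$ and $w=g(S)/\av{g(S)}$, and define
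\begin{align*}
\LL F(X,S)={}&a\one\{X<K\}\,[F(X+1,S)-F(X,S)]\\
&+(\lambda_0+\lambda_1w)\one\{X>0\}\,[F(X-1,S)-F(X,S)]\\
&+\nu\,[F(X,X)-F(X,S)] .
\end{align*}
The mean field equations for $y_t$ are
\begin{equation}\label{eq:ode}
\tfrac{d}{dt}\av F=\av{\LL F}\qquad\text{for all }F.
\end{equation}
A \emph{stationary solution} is a stationary random process $(y_t)_{t\in\mathbb R}$ whose paths solve \eqref{eq:ode} with $a_t\ge0$. An \emph{equilibrium} is a constant solution. Equilibria exist by Brouwer's theorem, since the compact convex set $\{a\ge0\}$ is forward invariant.

Given the path $(y_t)$, the \emph{tagged station} is the Markov chain $(X_t,S_t)$ with the time-dependent generator $\LL$ and marginals $y_t$. From now on $\E$ and $\PP$ average over both the path and the tagged station. We put
\[
\Theta=\E[\lambda_0+\lambda_1w;X>0],\qquad B=1-\Theta/\lambda+\PP(X=K).
\]

\begin{proposition}\label{prop:mf}
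Fix $K$. Every sequence $N\to\infty$ has a subsequence along which the stationary process $Y^N$ converges in law to a stationary solution. Along it, $\Theta^{N,K}$, $B^{N,K}$ and the law of $X_1$ converge to $\Theta$, $B$ and the law of $X$.
\end{proposition}

\begin{proof}
The process $Y^N$ makes jumps of size $O(1/N)$ at total rate $O(N)$. Its drift converges uniformly to that of \eqref{eq:ode}, which is smooth because $g>0$. By Kurtz's theorem \cite{Kur}, $Y^N$ follows \eqref{eq:ode} in probability on compact time intervals. Choose a subsequence along which $Y_0^N$ converges in law. The limit process is stationary, so it extends to $t\in\mathbb R$. By symmetry, the listed quantities are expectations of continuous functions of $Y^N_0$.
\end{proof}

It therefore suffices to prove our steady state results for an arbitrary sequence of stationary solutions, one for each $K$.

\subsection{Forward Equations and A Priori Bounds}

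Taking $F=X$ in \eqref{eq:ode} gives
\begin{equation}\label{eq:a}
a'+a=\lambda-\lambda_0\av{X=0}-\lambda_1\av{w;X=0}+a\av{X=K}.
\end{equation}
In particular $a'\ge-a$ and $\Theta=\E[a;X<K]$.

For $g(x)=e^{\theta x}$, define the \emph{level} $\ell=\theta^{-1}\log\av{e^{\theta S}}$. Then $w=e^{\theta(S-\ell)}$. We also put
\[
u=e^{\theta(X-\ell)},\qquad r=\av u .
\]
Thus $u$ is the weight that a station would get if it were refreshed now. From \eqref{eq:ode},
\begin{equation}\label{eq:ell}
\theta\ell'=\nu(r-1),\qquad \tfrac{d}{dt}\av F=\av{\LL F+\ell'\,\partial_\ell F}
\end{equation}
for every $F(X,S,\ell)$ that is $C^1$ in $\ell$. By stationarity both right sides have mean zero. In particular $\E u=1$. We refer to the identity $\E[\LL F+\ell'\partial_\ell F]=0$ as \emph{testing} $F$.

\begin{lemma}\label{lem:apriori}
For any $g$, every solution defined on $\mathbb R$ satisfies $a\le3\lambda$ and $\av{|X-S|}\le C$ at all times. If $p<1$, then also $a\ge c$. The function $V=\av{(X-\gamma)^2}/2$ satisfies
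\begin{equation}\label{eq:V}
V'=O(1)-(K-\gamma)\,a\av{X=K}-\lambda_0\gamma\av{X=0}-\lambda_1\av{w(X-\gamma);X>0}.
\end{equation}
If $g(x)=e^{\theta x}$, then moreover
\[
\ell\ge\gamma-C,\qquad r\le C,\qquad |\ell'|\le C,\qquad \int_t^{t+1}\av{uw;X>0}\le C .
\]
\end{lemma}

\begin{proof}
We use the following fact. A bounded function on $\mathbb R$ whose derivative is at most $-c$ above some value never exceeds that value.

Since $\av{X=K}\le\gamma/K\le2/3$, we have $a'\le\lambda-a/3$. Also $\av{|X-S|}'\le4\lambda-\nu\av{|X-S|}$. Finally $a'\ge\lambda_0\av{X}/K-a\ge\lambda_0\sigma/2-a$. These give the first three bounds. Equation \eqref{eq:V} follows from \eqref{eq:ode} and $\av{X-\gamma}=-a$.

Jensen's inequality gives $\ell\ge\av S\ge\gamma-C$. By \eqref{eq:ell},
\[
r'\le r\big(3\lambda(e^\theta-1)+\nu-\nu r\big)-\lambda_1(1-e^{-\theta})\av{uw;X>0},
\]
which yields the remaining bounds.
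\end{proof}

\section{Steady State Analysis}\label{sec:steady}

In this section $g(x)=e^{\theta x}$. Define
\[
\psi_a(\xi)=a(e^\xi-1)+\lambda_0(e^{-\xi}-1),\qquad a_c=\lambda_0e^{-\theta}+\frac{\nu}{e^\theta-1}.
\]
The function $\psi_a$ is the cumulant generating function of the net inflow per unit time at a station that app users ignore. Note that
\begin{equation}\label{eq:linear}
\psi_a(\theta)-\nu=(e^\theta-1)(a-a_c).
\end{equation}
The relevant refresh rates are
\[
\nu_0=\psi_{\lambda_0}(\theta)\ <\ \nu_1=\psi_\lambda(\theta)\ <\ \nu_2=\psi_\lambda(2\theta).
\]

\subsection{The Throughput Law}

\begin{theorem}[Throughput]\label{thm:main}
Let $g(x)=e^{\theta x}$ and assume \eqref{eq:fleet}. Then
\[
\lim_{K\to\infty}\limsup_{N\to\infty}|\Theta^{N,K}-\Theta^*|=0,\qquad
\Theta^*=\begin{cases}
\lambda(1-p),&\nu\le\nu_0,\\[2pt]
\lambda(1-p)e^{-\theta}+\dfrac{\nu}{e^\theta-1},&\nu_0\le\nu\le\nu_1,\\[6pt]
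\lambda,&\nu\ge\nu_1.
\end{cases}
\]
If $p<1$, then also $\lim_{K\to\infty}\limsup_{N\to\infty}\PP(X_1\in\{0,K\})=0$.
\end{theorem}

The proof has three steps, each proved in the Appendix for an arbitrary sequence of stationary solutions. Write
\[
\I[F]=\lambda_1\E[wF;X>0],\qquad \I[F;A]=\I[F\one_A],\qquad \I[A]=\I[\one_A].
\]
Thus $\I[A]$ is the rate at which app users obtain bikes from stations in a state belonging to $A$. The first step shows that the level is close to the mean inventory whenever app users are being served.

\begin{proposition}\label{prop:balance}
As $K\to\infty$, we have $\E[a;X=K]\to0$, $\lambda_0\PP(X=0)\to0$ and $\I[\,|\ell-\gamma|\,]=o(K)$.
\end{proposition}

The second step shows that if bikes circulated too fast, unrefreshed stations would push the level far above the mean.

\begin{proposition}\label{prop:upper}
$\limsup_K\E a\le\max\{\lambda_0,a_c\}$.
\end{proposition}

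The third step shows that if bikes circulated too slowly, the large crowds would die out.

\begin{proposition}\label{prop:lower}
$\liminf_K\E a\ge\Theta^*$. If $\nu>\nu_1$, then every subsequence has a further subsequence along which
\begin{equation}\label{eq:calm}
\E|a-\lambda|\to0,\qquad \lim_{T\to\infty}\lim_K\frac{\E|\ell_T-\ell_0|}{T}=0,\qquad \lim_{W\to\infty}\limsup_K\E[w;w>W]=0 .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:balance}, $\Theta=\E[a;X<K]=\E a-o(1)$. Since $\Theta\le\lambda$, Propositions \ref{prop:upper} and \ref{prop:lower} give $\Theta\to\min\{\lambda,\max\{\lambda_0,a_c\}\}=\Theta^*$. If $p<1$, then $\lambda_0>0$ and $a\ge c$, so Proposition \ref{prop:balance} gives $\PP(X\in\{0,K\})\to0$. Now apply Proposition \ref{prop:mf}.
\end{proof}

\subsection{Blocking Above the Critical Refresh Rate}

\begin{theorem}[Polynomial blocking]\label{thm:poly}
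Let $g(x)=e^{\theta x}$, assume \eqref{eq:fleet}, and let $\nu>\nu_1$. Let $\alpha>1$ solve $\psi_\lambda(\alpha\theta)=\nu$. Then, as $K\to\infty$,
\[
\liminf_{N\to\infty}B^{N,K}\ge K^{1-\alpha-o(1)} .
\]
Every sequence of mean field equilibria satisfies $B=K^{1-\alpha+o(1)}$.
\end{theorem}

The proof uses the following lemma, which is also needed for Proposition \ref{prop:upper}. It creates stations with a prescribed low display, by letting a small crowd carry them down.

\begin{lemma}\label{lem:seed}
Fix a solution defined on $\mathbb R$, a time $t$ and $h\ge1$. Suppose that $\ell_t+h+1\le K$ and that $a\ge e^{-h}$ on $[t,t+1]$. Let $x,z\ge0$ be integers with $|x-\ell_t|\le h$ and $0\le\ell_t-z\le e^{\theta h}$. A tagged station in state $(x,x)$ at time $t$ is in state $(z,z)$ at time $t+1$ with probability at least $\exp(-C(h^2+\ell_t-z))$.
\end{lemma}

\begin{proof}
Let $x'=\lceil\ell_t+h\rceil$. Prescribe $x'-x$ returns, a refresh, $x'-z$ pick-ups and a refresh, in this order. There are at most $C_0e^{\theta h}$ events, for a suitable constant $C_0$. Give each of them a time slot of length $e^{-\theta h}/C_0$.

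Since $|\ell'|\le C$, the total event rate along this route is at most $Ce^{\theta h}$. The pick-up rate under the display $x'$ is at least $ce^{\theta h}$. So a slot contains exactly its prescribed event with probability at least $c$ for a pick-up, and at least $ce^{-(1+\theta)h}$ for each of the $O(h)$ other events. The display $z$ has weight at most $C$, so the station then stays in $(z,z)$ until time $t+1$ with probability at least $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Since $\Theta\to\lambda$, we have $\E[w;X=0]\to0$. Proposition \ref{prop:balance} then gives $\ell=\gamma+o(K)$ in probability.

\emph{Lower bound, for all stationary solutions.} We may work along a subsequence satisfying \eqref{eq:calm}. Fix $\varepsilon>0$, and put $\xi=\alpha\theta$ and $T=(1+\varepsilon)\log K/(\theta\psi_\lambda'(\xi))$.

Since $\E w=1$, the last limit in \eqref{eq:calm} gives $\PP(|S-\ell|\le C)\ge c$. The age of a display is exponential and $|\ell'|\le C$. Hence, for some $C_1$, with probability at least $c$ there is a refresh time in $[-C_1,0]$ at which $|X-\ell|\le C_1$. Let $\tau$ be the first one.

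Split $[-2T,2T]$ into blocks of large fixed length and use \eqref{eq:calm}. This gives $k=k_K\to\infty$ with $k=o(\log K)$ such that, with probability tending to one,
\[
\sup_{|t|\le2T}|\ell_t-\ell_0|\le \frac k3,\qquad \int_{-2T}^{2T}|a-\lambda|\le k,\qquad \inf_{[-C_1,1]}a\ge\frac\lambda2,\qquad \ell_0\le\frac{3K}4 .
\]
Condition on such a path and on the station's history up to $\tau$. By Lemma \ref{lem:seed} with $h=\theta^{-1}\log\log K$, the station is in state $(z,z)$ at time $\tau+1$ with probability $K^{-o(1)}$, where $z=\lfloor\ell_\tau-k\rfloor$. The display $z$ has weight $o(1)$ until time $2T$.

During the next $T$ time units, require no refresh, no app user, exactly $\lfloor\lambda e^\xi T\rfloor$ returns and exactly $\lfloor\lambda_0e^{-\xi}T\rfloor$ other riders. By Stirling's formula this has probability
\[
\exp\big(-T[\nu+\xi\psi'_\lambda(\xi)-\psi_\lambda(\xi)+o(1)]\big)=K^{-\alpha(1+\varepsilon)+o(1)},
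\]
and it results in $u=K^{1+\varepsilon+o(1)}$. With probability at least $c$, the next event is a refresh within one time unit, followed by two time units without a return or a refresh. In that time $K^{1+\varepsilon+o(1)}$ riders arrive on average, and at most $K$ are served. So the expected number of riders lost during $[-2T,2T]$ is at least $K^{(1+\varepsilon)(1-\alpha)+o(1)}$. Divide by $4T$, use stationarity, and let $\varepsilon\to0$.

\emph{Upper bound, for equilibria.} Now $a$ and $\ell$ are constants and $a\to\lambda$. Testing functions of $S$ shows that $X$ and $S$ have the same law. Fix $\beta\in(1,\alpha)$. Testing $e^{\beta\theta(X-S)}$ gives
\[
(\nu-\psi_a(\beta\theta))\,\E e^{\beta\theta(X-S)}\le\nu+\lambda_0,
\]
so this moment is bounded. Testing $u^\beta$ gives $\E[u^\beta w;X>0]\le C\,\E u^\beta$. Separating the cases $X=0$, $w>W$ and $w\le W$, we get
\[
\E u^\beta\le1+\frac CW\,\E u^\beta+W^\beta\,\E e^{\beta\theta(X-S)} .
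\]
Taking $W$ large shows that $\E w^\beta=\E u^\beta\le C$.

Given $S$, the number of riders since the last refresh is geometric with mean $(\lambda_0+\lambda_1w)/\nu$. Hence $\E[((S-X)^+)^\beta]\le C$. The inequalities of H\"older and Markov give $\E[1+w;S-X>\gamma/4]\le CK^{1-\beta}$. Let $F=e^{-\eta X}$ with $\eta>0$ small and fixed. It follows that
\[
\E[(1+w)F;S\ge\gamma/2]\le CK^{1-\beta}.
\]
Always $\LL F\le C(1+w)F$. On $\{S<\gamma/2\}$ we have $w\le e^{-cK}$, so there $\LL F\le-cF$ unless $X=K$. Testing $F$ therefore gives $\E[(1+w)F]\le CK^{1-\beta}$, which bounds the fraction of lost riders. Finally $\PP(X=K)\le e^{-\theta(K-\ell)}\E u\le e^{-cK}$. Let $\beta\uparrow\alpha$.
\end{proof}

\section{Insights for App Design}\label{sec:insights}

\subsection{Impact of Adoption ($p$) and Sensitivity ($\theta$)}

Without an app, that is for $p=0$, taking expectations in \eqref{eq:V} gives $B=O(1/K)$. Table \ref{tab} compares this benchmark with logit choice. For $\lambda=1$, $\theta=2$ and $p=1/2$, values used in \cite{TP}, the thresholds are $\nu_0\approx2.76$, $\nu_1\approx5.96$ and $\nu_2\approx53.1$.

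\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Refresh rate & Behavior as $N\to\infty$ and then $K\to\infty$\\
\hline
$\nu\le\nu_0$ & almost all app users are lost\\
$\nu_0<\nu<\nu_1$ & a fraction $(\nu_1-\nu)/(\nu_1-\nu_0)$ of app users is lost\\
$\nu_1<\nu<\nu_2$ & blocking vanishes, but more slowly than without the app\\
$\nu>\nu_2$ & at mean field equilibria, blocking is $o(1/K)$\\
\hline
\end{tabular}
\caption{Consequences of Theorems \ref{thm:main} and \ref{thm:poly}, under \eqref{eq:fleet}.}\label{tab}
\end{table}

The limit $\Theta^*$ is nonincreasing in $p$ and in $\theta$. Wider adoption and a sharper response, which help in the live data experiments of \cite{TP}, can only lower it. For $p<1$ the entire limiting loss falls on app users. A rider who ignores the app finds a bike with probability tending to one.

\subsection{Impact of the Choice Function}

Tao and Pender introduced the availability ratio as a way to describe the state of a network. It is also a safe signal for riders to respond to. The next theorem covers $g(x)=e^{\theta x/(K+1)}$ and the polynomial choice functions $g(x)=(x+1)^q$, $q>0$. Under stale data these outperform the exponential choice function for large $K$, which reverses the ranking observed in \cite{TP}.

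\begin{theorem}[Exponentially small blocking]\label{thm:ratio}
Assume \eqref{eq:fleet} and one of the following.
\begin{itemize}
\item[(i)] $\nu>0$ is arbitrary and $g(x)=f\big(\frac{x+1}{K+1}\big)$, where $f:[0,1]\to[0,\infty)$ is continuous and strictly increasing.
\item[(ii)] The data are live and $g(x)=e^{\theta x}$.
\end{itemize}
Then there is $c>0$ such that $\limsup_{N\to\infty}B^{N,K}\le e^{-cK}$ for all large $K$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:mf}, the bound $a\le3\lambda$ and \eqref{eq:V} also hold with live data. By \eqref{eq:V}, $V'\le C-\lambda_1\av{w(X-\gamma)}$. Fix $\delta>0$ and suppose that $V\ge\delta K^2$. Since $\av X=\gamma+O(1)$ and $\av{|X-S|}\le C$, a proportion $c_\delta>0$ of the stations has $S\ge\gamma+c_\delta K$.

In case (i), $\av{g(S)}\ge c$ because $\av S\ge\sigma K/2$. So $w\le C$, and
\[
\av{w(X-\gamma)}=\frac{\av{(g(S)-g(\gamma))(S-\gamma)}}{\av{g(S)}}+O(1)\ge c'_\delta K .
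\]
In case (ii), $\av{w\log w}\ge0$ gives $\av{w(X-\gamma)}\ge\ell-\gamma\ge c'_\delta K$. In both cases $V'\le-1$. Hence $V=o(K^2)$ uniformly in time.

In case (i) it follows that $\av{g(S)}\to f(\sigma)$ uniformly. In case (ii) we have $\ell\ge\gamma-C$ and $\ell'\le C-c\av{w^2;X>0}$. If $\ell\ge\gamma+\delta K$, then the set $\{X\ge\gamma+\delta K/2\}$ has mass $o(1)$ but carries at least half of the weight. The Cauchy--Schwarz inequality then gives $\ell'\le-1$. So $\ell=\gamma+o(K)$ uniformly.

In both cases $w\le C$ on $\{X=0\}$, so \eqref{eq:a} gives $a\to\lambda$ uniformly. Consequently
\[
\lambda_0+\lambda_1w\ge a+c\ \text{ if }S\ge3K/4,\qquad \lambda_0+\lambda_1w\le a-c\ \text{ if }S\le\sigma K/2 .
\]
For small fixed $\eta>0$ we have $\E[(1+w)e^{\eta|X-S|}]\le C$. This is trivial in case (ii). In case (i) it holds because $w$ and all rates are bounded and the age of a display is exponential.

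Let $F=e^{\eta(X-3K/4)}$. Then $\LL F\le-cF$ on $\{S\ge3K/4,X>0\}$. Elsewhere $F\le e^{\eta|X-S|}$ and $\LL F\le C(1+w)F$. Testing $F$ gives $\E F\le C$. The same argument applies to $F=e^{\eta(\sigma K/2-X)}$ with the set $\{S\le\sigma K/2,X<K\}$. Thus $\PP(X\in\{0,K\})\le e^{-cK}$, and the claim follows because $w\le C$ on $\{X=0\}$.
\end{proof}

\subsection{Impact of the Refresh Schedule}

The thresholds above depend on the exponential tail of the time between refreshes. Under logit choice, however, exponential decay is also lost on a periodic schedule, however short the period.

\begin{proposition}\label{prop:periodic}
Let $g(x)=e^{\theta x}$ and assume \eqref{eq:fleet}. Suppose that all stations are refreshed at the multiples of a fixed $\Delta>0$, and define $B^{N,K}$ by long run time averages. Then
\[
\liminf_{N\to\infty}B^{N,K}\ge\exp\big(-(\theta^{-1}+o(1))\log K\log\log K\big).
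\]
\end{proposition}

\begin{proof}
As in Proposition \ref{prop:mf}, it suffices to treat mean field solutions whose law is invariant under a time shift by $\Delta$. They satisfy \eqref{eq:a} and $a\le3\lambda$. We may assume $B\to0$, and then \eqref{eq:a} gives $\E\int_0^\Delta|a-\lambda|\to0$.

The increment $\ell_\Delta-\ell_0$ has mean zero and is at most $C$. So it exceeds $-1$ with probability at least $c$. Let $R$ and $H$ count the return attempts and the riders at the tagged station during $[0,\Delta]$. Then $X_\Delta\le\max\{X_0+R-H,R\}$, and therefore
\[
e^{\theta(\ell_\Delta-\ell_0)}\le C\av{we^{-cw}}+Ce^{-\theta\ell_0},
\]
with the average taken at time $0$. Since $\ell_0\ge\gamma-C$, we conclude that $\PP(|X_0-\ell_0|\le C)\ge c$.

Let $h=\lceil\theta^{-1}\log(K\log K)\rceil$. With probability at least $e^{-(1+o(1))h\log h}$, such a station sees $h$ return attempts in $[0,\Delta/2]$ and no rider in $[0,\Delta]$. Then either it is full for half a period, or it has weight at least $cK\log K$ in the next period. In the second case it loses at least one rider on average. Hence $B\ge e^{-(1+o(1))h\log h}$.
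\end{proof}

\section{Conclusion}\label{sec:conclusion}

For large stations and fleets satisfying \eqref{eq:fleet}, logit choice makes blocking exponentially small when the data are live. Poisson refreshes at any finite rate remove this exponential gain. Below the rate $\nu_1$ they cause a loss of throughput that persists as the stations grow. Choice based on the availability ratio keeps the exponential gain at every refresh rate. Three questions remain open.
\begin{enumerate}
\item The upper bound in Theorem \ref{thm:poly} is proved only at equilibria. Does it hold for all stationary solutions, and hence for the steady state?
\item The condition $\sigma\le1/2$ is used in an essential way in Proposition \ref{prop:balance}. For larger fleets the capacity itself limits the weights, and we expect a different formula.
\item We let $N\to\infty$ first and give no rate of convergence. Since $w_i\le N$, it would be useful to know how large $N$ must be, relative to $K$, for the transition to appear.
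\end{enumerate}

\section{Appendix}\label{sec:app}

Throughout, $g(x)=e^{\theta x}$ and $K_1=K-\sqrt K$. The first lemma shows that crowds of size comparable to $K$ or larger obtain almost no bikes, except possibly at stations displayed as nearly full.

\begin{lemma}\label{lem:crowd}
For all $W>0$ we have $\I[w>W]\le CK/W$. For each fixed $\eta\in(0,1)$ we have $\I[w>\eta K,\ S\le K_1]\to0$.
\end{lemma}

\begin{proof}
Test $F=Xw/(w+W)$. App users contribute $-\I[w/(w+W)]$, and other riders contribute a nonpositive amount. Returns, refreshes and the motion of $\ell$ contribute at most $CK\,\E[w+u]/W$. This proves the first claim.

By the first claim, it is enough to prove that for each fixed $n$,
\begin{equation}\label{eq:window}
\E[w;\ |\log(w/K)|\le n,\ S\le K_1]\to0 .
\end{equation}
We first prove the corresponding statement for the true counts,
\begin{equation}\label{eq:windowu}
\E[u;\ |\log(u/K)|\le n,\ X\le K_1]\to0 .
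\end{equation}
Fix $W$ and an integer $J$. By Lemma \ref{lem:apriori}, the event $\{w>W\}$ contributes at most $C/W$ to \eqref{eq:windowu}. Let $R$ and $H$ count the return attempts and the riders since the last refresh. Since $R$ has a geometric tail and $u\le e^nK$, the event $\{R>K^{1/3}\}$ contributes $o(1)$.

Let $\mathcal F$ be generated by the path $(y_t)$, the last refresh time, $S$ and $H$. Given $\mathcal F$, the variable $R$ is Poisson. Work on $\{w\le W\}$, and put $x_k=S+k-H$. Call an integer $k\in[0,K^{1/3}]$ \emph{relevant} if $x_k\le K_1$ and $|\theta(x_k-\ell)-\log K|\le n$. There are at most $2n/\theta+1$ relevant integers.

On the remaining part of the event in \eqref{eq:windowu}, we have $S\le X\le K_1$ and $X>\ell>R$. So the station has been neither full nor empty since its last refresh. Hence $X=x_R$ and $R$ is relevant.

Conversely, let $k$ be relevant. Then $k-H\ge(\log K-n-\log W)/\theta\to\infty$ and $\ell-K^{1/3}\le S\le K_1$. So if $R=k+j$ with $|j|\le J$, no boundary is met and $X=x_{k+j}$. Put $\pi(i)=\E[u;R=i\mid\mathcal F]$. For $1\le j\le J$ and large $K$, the Poisson formula gives
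\[
\pi(k)^2=\frac{(k-j)!\,(k+j)!}{(k!)^2}\,\pi(k-j)\pi(k+j)\le4\pi(k-j)\pi(k+j).
\]
Thus $\pi(k)\le\pi(k-j)+\pi(k+j)$. Summing over $j$ gives $J\pi(k)\le\E[u\mid\mathcal F]$. The left side of \eqref{eq:windowu} is therefore at most $C/W+(2n/\theta+1)/J+o(1)$. This proves \eqref{eq:windowu}.

Now test $F=w\,\varphi(\log(w/K))\one\{S\le K_1\}$, where $\varphi$ is smooth with compact support. Using \eqref{eq:ell} and \eqref{eq:windowu}, we obtain
\[
\E\big[w\,\{r(\varphi+\varphi')-\varphi'\};\,S\le K_1\big]=\E\big[u\,\varphi(\log(u/K));\,X\le K_1\big]\to0,
\]
where $\varphi$ and $\varphi'$ on the left are evaluated at $\log(w/K)$.

Let $\varphi_0(x)=1/(1+e^x)$, so that $\varphi_0+\varphi_0'\ge0$ and $\varphi_0'<0$. Take $\varphi(x)=\varphi_0(x)\zeta(x/m)$ with $m\ge n$, where $\zeta\ge0$ is a smooth bump function equal to $1$ on $[-1,1]$. The expression in braces is at least $-\zeta(x/m)\varphi_0'(x)-C/m$. So the upper limit of the left side of \eqref{eq:window} is at most $C_n/m$. Let $m\to\infty$.
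\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:balance}]
Taking expectations in \eqref{eq:V} gives
\begin{equation}\label{eq:balance}
(K-\gamma)\E[a;X=K]+\lambda_0\gamma\PP(X=0)+\I[X-\gamma]=O(1).
\end{equation}
We bound the last term from below, separately for low and high displays.

\emph{Displays $S\le K_1$.} Let $D=(S-X)^+\one\{S\le K_1\}$. Then $\E D\le C$ and $\E D^2\le CK$. A refresh resets $D$ to zero, so testing $D^3$ gives
\[
\nu\E D^3\le3(\lambda_0+\lambda_1\eta K)\,\E(D+1)^2+3(K+1)^2\,\I[w>\eta K,\ S\le K_1].
\]
Since $\eta$ is arbitrary, Lemma \ref{lem:crowd} gives $\E D^3=o(K^2)$. Hence $\E D^2\le(\E D\,\E D^3)^{1/2}=o(K)$. Testing $D^2$ gives $2\I[D]\le\nu\E D^2+6\lambda\E D=o(K)$.

Also $w(\ell-S)^+\le C$ and $\ell\ge\gamma-C$. Therefore
\begin{equation}\label{eq:low}
\I[X-\gamma;S\le K_1]\ge\I[\,|\ell-\gamma|;S\le K_1]-o(K).
\end{equation}

\emph{Displays $S>K_1$.} Let $L=\lfloor K-2\sqrt K\rfloor$ and $A=\{S>K_1,\ X\le L\}$. Then $\PP(A)\le C/\sqrt K$. For $\varphi\in C^2[0,1]$ with $\varphi(0)=\varphi(1)=0$, test $F=L\varphi(X/L)\one_A$. This function vanishes after a refresh. Returns and riders without the app contribute $O(\PP(A))$. Hence
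\begin{equation}\label{eq:phi}
\I[\varphi'(X/L);A]=-\nu L\,\E[\varphi(X/L);A]+o(1).
\end{equation}
Put $\varphi_1(x)=x(1-x)$ and $Z=\nu L\,\E[\varphi_1(X/L);A]\ge0$. Then \eqref{eq:phi} gives $\I[2X/L-1;A]=Z+o(1)$. By \eqref{eq:fleet}, $\gamma\le L/2+o(K)$. So
\begin{equation}\label{eq:high}
\I[X-\gamma;S>K_1]\ge\tfrac L2\big(Z+\I[S>K_1,\ X>L]\big)-o(K).
\end{equation}

\emph{Conclusion.} Insert \eqref{eq:low} and \eqref{eq:high} into \eqref{eq:balance}. We obtain a sum of nonnegative terms that is $o(K)$. This proves the first two claims, and it shows that
\[
\I[\,|\ell-\gamma|;S\le K_1]=o(K),\qquad Z\to0,\qquad \I[S>K_1,\ X>L]\to0.
\]
It remains to prove that $\I[A]\to0$. Let $\mu$ be a weak limit point of the measures $\I[A,\ X/L\in\cdot\,]$ on $[0,1]$. Every $\varphi$ as above satisfies $|\varphi|\le C_\varphi\varphi_1$, so \eqref{eq:phi} gives $\int\varphi'\,d\mu=0$. Thus $\mu$ is a multiple of Lebesgue measure. On the other hand, splitting at $w=mK$ and using Lemma \ref{lem:crowd} gives $\I[\varphi_1(X/L);A]\le CmZ+C/m$ for every $m$. So $\int\varphi_1\,d\mu=0$, and $\mu=0$.
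\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $a_*=\max\{\lambda_0,a_c\}$. Suppose that $\E a\ge a_*+2\varepsilon$ along a subsequence, where $0<\varepsilon<\lambda$.

\emph{Step 1: choosing a path.} By Proposition \ref{prop:balance}, there is $\delta_K\to0$ with $\I[\ell>\gamma+\delta_KK]\to0$. Define
\begin{align*}
q_t&=\lambda_1\av{w;\ X>0,\ K^{-1}\le w\le K^2}\,\one\{\ell_t\le\gamma+\delta_KK\},\\
b_t&=\lambda_1\av{w;X>0}-q_t+a\av{X=K}\ \ge0 .
\end{align*}
By Lemma \ref{lem:crowd} and Proposition \ref{prop:balance}, $\E b\to0$. So for large $K$, the ergodic theorem provides a path on which $\int_0^t(a-b-a_*-\varepsilon)\to+\infty$. Move the time origin to a minimum point of this integral. Then
\begin{equation}\label{eq:sun}
\int_0^t(a-b)\ge(a_*+\varepsilon)t\qquad\text{for all }t\ge0 .
\end{equation}
We fix this path. Note that $a_0\ge\varepsilon$, and so $a_t\ge\varepsilon e^{-t}$.

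By \eqref{eq:a}, $a'+a\le\lambda_0+q+b$. Hence $\int_0^tq\ge\varepsilon t-3\lambda$. Call $t$ \emph{active} if $q_t\ge\varepsilon/5$, and put $\Lambda=5\lambda/\varepsilon$. Since $q\le\lambda$, every interval $[t,\Lambda t]$ with $t\ge1$ contains an active time. At active times $\ell_t\le\gamma+o(K)$.

\emph{Step 2: creating a low display.} Choose an active time $t_1\in[\log^2K,\Lambda\log^2K]$. At time $t_1$, the tagged station has $|S-\ell|\le2\theta^{-1}\log K$ with probability at least $cK^{-2}$. The probability $e^{-\nu t_1}$ of no refresh in $[0,t_1]$ is much smaller. So with probability at least $cK^{-2}$, there is a refresh time in $[0,t_1]$ at which $|X-\ell|\le h:=C\log^2K$.

Apply Lemma \ref{lem:seed} at the first such time, with $z=\lfloor\gamma-\sqrt K\rfloor$. Its hypotheses hold if $C$ is large, and $\ell-z=o(K)$ there. The display $z$ has weight at most $Ce^{-\theta\sqrt K}$ at all times. Thus the station then stays in $(z,z)$ until $t_2=t_1+1$ with probability at least $e^{-Ct_1}$. We obtain $y_{t_2}(z,z)\ge e^{-o(K)}$.

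\emph{Step 3: growth.} Fix $\kappa>0$ with $3\lambda e^\theta\Lambda\kappa\le1/10$, and choose an active time $t_3\in[\kappa K,\Lambda\kappa K]$. Start the tagged station from $(z,z)$ at time $t_2$. With probability $e^{-\nu(t_3-t_2)-o(1)}$, it sees no refresh and no app user before $t_3$. On this event, let $R$ and $H$ be the independent Poisson numbers of return attempts and other riders in $[t_2,t_3]$.

If $R\le K/5$, no return is refused, so $X_{t_3}\ge z+R-H$. After tilting by $e^{\theta R}$, the variable $R$ is Poisson with mean at most $K/10$. Markov's inequality therefore gives
\[
\E[e^{\theta(R-H)};R\le K/5]\ge\tfrac12\exp\int_{t_2}^{t_3}\psi_{a_t}(\theta)\,dt .
\]
Combining these estimates with \eqref{eq:linear} and \eqref{eq:sun}, we find
\[
\log r_{t_3}\ge\theta(z-\ell_{t_3})+\int_{t_2}^{t_3}(\psi_{a_t}(\theta)-\nu)\,dt-o(K)\ge(e^\theta-1)\varepsilon\kappa K-o(K).
\]
This contradicts the bound $r\le C$ of Lemma \ref{lem:apriori}.
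\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For large integers $n$, put $\chi_n(x)=\chi(n^{-1}\log x)$ and
\[
P^n=\av{w\chi_{2n}(w)},\qquad Q^n=\av{u\chi_{2n}(u)(1-\chi_n(w))}.
\]
Thus $P^n$ is the share of app users in large crowds, and $Q^n$ measures large inventories that are not yet displayed. In this proof $C$ does not depend on $n$.

\emph{Step 1: decay of crowds.} Apply \eqref{eq:ell} to the function averaged in $Q^n$. It vanishes after a refresh, and pick-ups by app users decrease it. Variations of the cutoffs contribute $O(1/n)$. Hence
\[
(Q^n)'\le(\psi_a(\theta)-\nu r)Q^n+C/n .
\]
Similarly, since $u\chi_{2n}(u)\chi_n(w)\le e^{-n}uw\one\{X>0\}$,
\[
(P^n)'\le-\nu rP^n+\nu Q^n+\nu e^{-n}\av{uw;X>0}+C/n .
\]
Put $\rho(s,t)=\nu\int_s^tr=\nu(t-s)+\theta(\ell_t-\ell_s)$. Integrate both inequalities and use Lemma \ref{lem:apriori}. For all $T,T'>0$ we get
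\begin{equation}\label{eq:P}
P^n_0\le e^{-\rho(-T,0)}+C\int_{-T}^0\exp\Big(\int_{t-T'}^t\psi_{a_s}(\theta)\,ds-\rho(t-T',t)\Big)dt+\frac{C_{T,T'}}n .
\end{equation}

\emph{Step 2: without crowds the level cannot climb.} Since $w(\ell-S)^+\le C$ and $\av{|X-S|}\le C$,
\begin{equation}\label{eq:depth}
\av{w(\ell-X)^+;w\le e^{4n}}\le Ce^{4n},\qquad\text{and so}\qquad \av{w;X=0}\le P^n+Ce^{4n}/K .
\end{equation}
Let $\eta=e^{-5n}$ and $m=\eta^{-1}\log\av{e^{\eta X}}$. By Jensen's inequality and $r\le C$, we have $\gamma-C\le m\le\ell+C$.

Take $K$ large, depending on $n$. Then $\eta\ell\ge1$, so $e^{\eta(X-\ell)}\one\{X>0\}\ge1-\eta(\ell-X)^+$. By \eqref{eq:depth},
\begin{equation}\label{eq:front}
\av{we^{\eta(X-\ell)};\ X>0,\ w\le e^{4n}}\ge1-P^n-Ce^{-n}.
\end{equation}
From \eqref{eq:ode} and \eqref{eq:front},
\begin{align*}
m'&\le a+C\eta-(1-\eta)\big[\lambda_0(1-e^{-\eta m})+\lambda_1\av{we^{\eta(X-m)};X>0}\big]\\
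&\le a-\lambda+\lambda_1P^n+Ce^{-n}.
\end{align*}
When $P^n<1/2$, \eqref{eq:front} also gives $\av{e^{\eta(X-\ell)}}\ge e^{-4n}/4$, that is, $\ell\le m+C_n$. Therefore, for all $T>0$,
\begin{equation}\label{eq:climb}
P^n_T<\tfrac12\quad\Longrightarrow\quad \ell_T-\ell_0\le C_n+\int_0^T(a-\lambda+\lambda_1P^n+Ce^{-n}).
\end{equation}

\emph{Step 3: passing to the limit.} The processes $a_t$, $\ell_t-\ell_0$ and $P^n_t$ are uniformly Lipschitz and are bounded at $t=0$. So every subsequence has a further subsequence along which they converge jointly in law, locally uniformly in $t$, for all $n$. We keep the same notation for the limit.

The limit is stationary, in the sense of increments for $\ell$, and $\E(\ell_1-\ell_0)=0$. Conditions \eqref{eq:P} and \eqref{eq:climb} define closed sets of paths, so they still hold. By \eqref{eq:a}, \eqref{eq:depth} and Proposition \ref{prop:balance}, the limit also satisfies
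\begin{equation}\label{eq:alimit}
\lambda-\lambda_1P^n\le a'+a\le\lambda\quad\text{a.e., for every }n.
\end{equation}
In particular $\lambda_0\le a\le\lambda$.

By the ergodic theorem, the time averages $\bar a$ and $\bar P^n$ and the speed $v=\lim(\ell_t-\ell_0)/t$ exist almost surely. They are the same in both time directions, and $\E v=0$. Consider the shift invariant event
\[
G=\{\psi_{\bar a}(\theta)<\nu+\theta v\}.
\]
On $G$ we have $\nu+\theta v>\psi_{\lambda_0}(\theta)\ge0$. Let $n\to\infty$, then $T'\to\infty$, then $T\to\infty$ in \eqref{eq:P}. This shows that $P_0^n\to0$ on $G$. Since $\bar P^n$ is the conditional mean of $P^n_0$ given the invariant events, dominated convergence gives $\bar P^n\to0$ on $G$.

By \eqref{eq:alimit}, $\bar a=\lambda$ on $G$. Moreover, once $\bar P^n<1/2$, there are arbitrarily large $T$ with $P^n_T<1/2$. Then \eqref{eq:climb} gives $v\le\lambda_1\bar P^n+Ce^{-n}$. We have proved that
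\begin{equation}\label{eq:dichotomy}
\bar a=\lambda\quad\text{and}\quad v\le0\qquad\text{almost surely on }G.
\end{equation}

\emph{Step 4: the two regimes.} Suppose that $\nu\le\nu_1$. On $G$, \eqref{eq:dichotomy} would give $\nu_1=\psi_\lambda(\theta)<\nu$. So $\PP(G)=0$, and $\psi_{\bar a}(\theta)\ge\nu+\theta v$ almost surely. Taking expectations and using \eqref{eq:linear} gives $\E a\ge a_c$. Since also $a\ge\lambda_0$, we get $\E a\ge\Theta^*$.

Suppose that $\nu>\nu_1$. Off $G$ we have $\theta v\le\psi_\lambda(\theta)-\nu<0$, and on $G$ we have $v\le0$. As $\E v=0$, it follows that $\PP(G)=1$ and $v=0$ almost surely. Hence $a\equiv\lambda=\Theta^*$ and $\E P^n_0\to0$. These facts give \eqref{eq:calm}, because $\av{w;w>e^{4n}}\le P^n$.
\end{proof}

\end{document}
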